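\documentclass[a4paper,UKenglish]{lipics-v2021}

\hideLIPIcs
\nolinenumbers

\usepackage{amsmath,amssymb}

\DeclareMathOperator{\be}{\mathsf{beh}}
\DeclareMathOperator{\tp}{\mathsf{tp}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\Lmu}{\mathcal{L}_\mu}
\newcommand{\Lext}{\mathcal{L}_\mu^{+}}
\newcommand{\hd}{\mathit{hd}}
\newcommand{\tl}{\mathit{tl}}
\newcommand{\low}{\mathit{lo}}
\newcommand{\high}{\mathit{hi}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Characteristic Formulas for Probabilistic Behavioural Metrics}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Modal and temporal logics}
\keywords{behavioural metrics, characteristic formulas, Markov chains, fixpoint logics}

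\begin{document}

\maketitle

\begin{abstract}
  A characteristic formula for a state $s$ evaluates, at every state
  $t$ of every system, to the behavioural distance of $s$ and $t$. We
  study such formulas for the undiscounted Kantorovich metric and the
  quantitative $\mu$-calculus with expectation modalities.

  A state of a finite labelled Markov chain has an exact
  characteristic formula if and only if, up to bisimilarity, it never
  makes a probabilistic choice. Nevertheless, for every $\epsilon>0$
  one least fixpoint formula gives its distance to all states of all
  finitely branching chains up to a factor $1-\epsilon$. For a fixed
  state the optimal size of this formula is $\epsilon^{-(k-1)}$ up to
  polylogarithmic factors, where $k$ is the branching degree of the
  reachable part of the bisimilarity quotient.

  With two actions approximation fails. For every $\epsilon<1/2$ there
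  is a state of a finite labelled Markov process for which no formula
  has additive error at most $\epsilon$, even if arbitrary
  propositional connectives and nested fixpoints are allowed. Error
  $1/2$ is achieved by a constant.
\end{abstract}

\section{Introduction}

Modal logic offers two ways of describing the behaviour of a state. A
\emph{distinguishing formula} separates two given states, and its
existence for non-bisimilar states of finitely branching systems is
the Hennessy-Milner theorem \cite{hm}. A \emph{characteristic formula}
for $s$ separates $s$ from all non-bisimilar states of all systems at
once. Every state of a finite transition system has one in the modal
$\mu$-calculus \cite{gs,steffen,si}. Hence a finite specification can
be replaced by a formula, and checking an implementation against it
becomes model checking. This theory has been extended to many other
equivalences and preorders \cite{ails}, including probabilistic ones
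\cite{dvg,sz}.

For probabilistic systems, bisimilarity is usually refined to a
behavioural metric $d$ \cite{dgjp,bw}. Here the first half of the
picture is well developed. The distance of two states is the supremum
of the differences that real-valued formulas can observe
\cite{dgjp,bw,amrs}, and there are several constructions of formulas
that certify lower bounds \cite{rb,tbbkr}. K\"onig and Messing
\cite{km} call such formulas \emph{witnesses} and obtain them from
finitary strategies in fixpoint games on lattices. They name the
passage from witnesses to characteristic formulas as a direction for
further work.

Our aim is to settle this question for the metric and the logic of
their probabilistic case study, with fixpoint operators added to the
logic. Given a state $s$ of a finite system, we ask for a formula
$\chi$ with $\chi(t)=d(s,t)$ for all $t$, or at least
$\chi(t)\approx d(s,t)$ uniformly in $t$. Distances are undiscounted,
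all systems are finitely branching, and the system containing $t$ may
use labels that do not occur in the specification. Let $k$ be the
largest number of successors of a state reachable from $s$, after
bisimilar states have been identified. We prove the following.
\begin{itemize}
\item For Markov chains an exact characteristic formula exists iff
  $k=1$. Further propositional connectives, continuous or not, do not
  change this (Theorem~\ref{thm:exact}).
\item For Markov chains and every $\epsilon>0$ there is a formula
  $\chi$, consisting of one simultaneous least fixpoint, such that
  \[ (1-\epsilon)\cdot d(s,t)\le\chi(t)\le d(s,t) \qquad\text{for all
      $t$} \] (Theorem~\ref{thm:upper}). For fixed $s$ its size is
  $O((\epsilon^{-1}\log^2\epsilon^{-1})^{k-1})$. Size
  $\Omega(\epsilon^{-(k-1)})$ is necessary in this logic for $k\ge2$,
  already for additive error $\epsilon$ (Theorem~\ref{thm:lower}).
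\item For processes with several actions every factor below $D/2$ can
  be achieved, where $D$ is the least positive distance within the
  specification (Proposition~\ref{prop:factor}). This is optimal for a
  family of processes with two actions in which $D$ tends to $0$. On
  this family the best additive error tends to the trivial value
  $1/2$, even with arbitrary connectives (Theorem~\ref{thm:two}).
\end{itemize}
So the logic determines every single distance, for any number of
actions. But the distance to a given finite specification is always
approximable by formulas only when there is one action.

For distances of bounded depth, approximating formulas can be obtained
from the density theorem of Wild, Schr\"oder, Pattinson and K\"onig
\cite{wspk}. This does not extend to $d$ by taking limits. A state
that copies $s$ for many steps and then shows a new label has distance
$1$ from $s$, so no formula without fixpoints has error below $1/2$.

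\subparagraph*{Setup:} The distance is the least fixpoint of a
behaviour function $\be$, which solves a transport problem for each
pair of states. A witness records a solution of the dual problem, a
\emph{price function}, which is chosen when both states are known. A
characteristic formula has to work with a finite stock of price
functions that depends only on the specification. We will see that the
optimal prices range over a continuum, so some error in a single step
is unavoidable. There is neither a discount nor a bound on the size of
the other system, and the question is whether these errors add up.

For Markov chains we round prices in such a way that an error occurs
only when a state is paired with a state of the specification that is
not its best match. We then show that such errors can be charged to
the probability that the coupling fails soon afterwards, which happens
at most once. With two actions this argument breaks down, and we use a
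random walk with very small steps to make the errors accumulate.

\section{Preliminaries}

We fix the notation for processes, their distances and the logic.

\subparagraph*{Processes and Distances:}

Let $\Lambda$ be an infinite set of labels and $\Act$ a finite
non-empty set of actions. We write $\mathcal{D}(X)$ for the finitely
supported probability distributions on $X$, identify $x\in X$ with its
Dirac distribution and put $\E_p[f]=\sum_x p(x)f(x)$. A
\emph{(labelled Markov) process} \cite{ls,dgjp} consists of a
countable set $X$, a labelling $\ell\colon X\to\Lambda$ and maps
$\delta_a\colon X\to\mathcal{D}(X)$ for $a\in\Act$. The support of
$\delta_a(x)$ is denoted by $\suc_a(x)$. If there is only one action,
we omit it and speak of a \emph{Markov chain}. States of different
processes are compared in the disjoint union.

A \emph{coupling} of $p,q\in\mathcal{D}(X)$ is a distribution $\omega$
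on $X\times X$ with marginals $p,q$. For $g\colon X\times X\to[0,1]$
let $\K(g)(p,q)$ be the minimum of $\E_\omega[g]$ over all couplings,
and let
\[
  \be(g)(x,y)=
  \begin{cases}
    \max_{a\in\Act}\K(g)(\delta_a(x),\delta_a(y)) & \text{if $\ell(x)=\ell(y)$}\\
    1 & \text{otherwise.}
  \end{cases}
\]
The \emph{behavioural distance} is the least fixpoint $d=\mu\be$, and
we write $d_m=\be^m(0)$. We use the following standard facts
\cite{bw,breugel,cbw}. The functions $d_m$ and $d$ are pseudometrics
and $d=\sup_m d_m$. Distance $0$ is bisimilarity, and every state is
bisimilar to its class in the quotient process. For two processes
$S,Y$ the function $\be$ restricts to $[0,1]^{S\times Y}$, and
$\be(g)\le g$ implies $d\le g$ there.

A finite process is \emph{reduced} if distinct states have positive
distance. For a reduced process $S$ we put
\[ D=\min_{u\neq v}d(u,v) \qquad\qquad D_m=\min_{u\neq v}d_m(u,v), \]
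where $\min\emptyset=1$. Thus $D>0$ and $D_m$ converges to $D$. The
\emph{branching degree} of a state $s$ of a finite process is the
largest cardinality of a set $\suc_a(u)$ in the part of the quotient
that is reachable from the class of $s$. When we study $d(s,-)$ we may
replace the process by this part, which is reduced.

\subparagraph*{Price Functions:}

Let $U$ be the support of $p$. For a \emph{price function}
$c\colon U\to\mathbb{R}$ put $g^c(y)=\min_{u\in U}(g(u,y)+c(u))$.
Kantorovich duality \cite{villani}, which here is linear programming
duality and holds for arbitrary $g$, states that
\begin{equation}
  \label{eq:dual}
  \K(g)(p,q)=\max_c\,\big(\E_q[g^c]-\E_p[c]\big).
\end{equation}
If both $\omega$ and $c$ are optimal, then
\begin{equation}
  \label{eq:slack}
  g^c(y)=g(u,y)+c(u)\qquad\text{whenever $\omega(u,y)>0$.}
\end{equation}
There is an optimal $c$ with minimum $0$ and values in $[0,1]$.
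Indeed, adding a constant to $c$ does not change the objective. If
$\min c=0$, then $g^c\le1$, so truncating $c$ at $1$ does not change
$g^c$ and does not increase $\E_p[c]$.

\begin{example}[Fair Coin]
  \label{ex:coin}
  Our running example is the Markov chain with two differently
  labelled states $\hd,\tl$, both with distribution
  $\frac12\hd+\frac12\tl$. Let $\dagger$ be an absorbing state with a
  third label. For $x\in[0,1]$ take two new states $y(x)$, $t(x)$ with
  the label of $\hd$ and
  \[ \delta(y(x))=(1-x)\cdot\delta(\hd)+x\cdot\dagger \qquad\qquad
    \delta(t(x))=\tfrac34\,y(x)+\tfrac14\,\tl. \] Then $d(\hd,y(x))=x$
  and $d(\hd,t(x))=\frac x2+\frac14$. An optimal coupling pairs $y(x)$
  with both $\hd$ and $\tl$, so (\ref{eq:slack}) forces
  $c(\hd)-c(\tl)=1-x$. Each $x$ needs its own price function.
\end{example}

\subparagraph*{Logic:}

The logic $\Lmu$ has the operators used in \cite{rb,km}, together with
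simultaneous fixpoints:
\[ \phi ::= [l] \mid Z \mid \lnot\phi \mid \phi\lor\phi \mid
  \phi\ominus q \mid \bigcirc_a\phi \mid
  \mu_i(Z_1,\dots,Z_n).(\phi_1,\dots,\phi_n). \] Here $l\in\Lambda$,
$q\in[0,1]$, and the $Z_j$ occur in $\phi_1,\dots,\phi_n$ only under
an even number of negations. Formulas denote functions $X\to[0,1]$,
and we write $\phi(x)$ for the value at $x$. The formula $[l]$ is the
indicator function of the label $l$, negation is $1-\phi$, disjunction
is maximum, $\ominus$ is subtraction truncated at $0$, and
$\bigcirc_a\phi(x)=\E_{\delta_a(x)}[\phi]$. The last construct denotes
the $i$-th component of the least solution of the equations
$Z_j=\phi_j$. Minimum $\land$, truncated addition $\phi\oplus q$,
constants and greatest fixpoints are derived as usual. This is the
quantitative $\mu$-calculus of \cite{amrs}, adapted to our systems.

For negative results we also use the \emph{extended logic} $\Lext$. It
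admits every function $[0,1]^n\to[0,1]$ as a connective, and every
fixpoint whose body is semantically monotone in the bound variables.
On our processes it subsumes the \L{}ukasiewicz $\mu$-calculus
\cite{ms}.

We assume that bound variables are named apart. The \emph{size} of a
formula is the number of its distinct subformulas of the form
$\bigcirc_a\psi$. Our upper bounds also hold for the total number of
symbols.

\section{Characteristic Formulas}

We need an exact notion and two approximate ones. Upper bounds will be
proved for the stronger approximate notion and lower bounds for the
weaker one.

\begin{definition}[characteristic formula]
  Let $s$ be a state of a finite process and let $\phi$ be a closed
  formula.

  The formula is \emph{$\lambda$-characteristic} for $s$ if
  $\lambda\cdot d(s,t)\le\phi(t)\le d(s,t)$ for all states $t$ of all
  processes over $\Act$. It is \emph{characteristic} if this holds for
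  $\lambda=1$.

  It has \emph{error at most $\epsilon$} for $s$ if
  $|\phi(t)-d(s,t)|\le\epsilon$ for all states $t$ of all finite
  processes over $\Act$.
\end{definition}

For $\lambda>0$, a $\lambda$-characteristic formula vanishes exactly
on the states bisimilar to $s$, and it has error at most $1-\lambda$.

All lower bounds rest on the fact that a formula sees a distribution
through finitely many expectations. Fix a closed formula $\phi$ with
modal subformulas $\bigcirc_{a_1}\psi_1,\dots,\bigcirc_{a_N}\psi_N$.
Working from the outside in, assign to every bound variable the value
of its fixpoint. Under this \emph{canonical valuation} each subformula
denotes a function on states. The \emph{type} $\tp(x)$ is the vector
of the values of all subformulas at $x$. We compare types in the
maximum norm.

\begin{lemma}
  \label{lem:types}
  Let $\phi\in\Lext$ be closed.
  \begin{enumerate}
  \item\label{it:gen} The type $\tp(x)$ depends only on the part of
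    the process reachable from $x$.
  \item\label{it:sound} If $\phi\in\Lmu$, then
    $\|\tp(x)-\tp(y)\|\le d(x,y)$.
  \item\label{it:local} Let $\ell(x)=\ell(y)$, $r\ge0$ and
    $|\bigcirc_{a_j}\psi_j(x)-\bigcirc_{a_j}\psi_j(y)|\le r$ for all
    $j\le N$. If $r=0$ or $\phi\in\Lmu$, then
    $\|\tp(x)-\tp(y)\|\le r$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The first two items follow by structural induction, with least
  fixpoints computed by transfinite iteration. All operators and
  suprema commute with the restriction to a set closed under
  successors. The operators of $\Lmu$ and suprema preserve
  non-expansiveness wrt.\ $d$.

  For the third item, add to the state space $X$ new states $x',y'$
  with the labels and outgoing transitions of $x,y$. They have no
  incoming transitions. All operators and suprema preserve the
  property of taking equal values at $x$ and $x'$. Hence
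  $\tp(x')=\tp(x)$, and likewise $\tp(y')=\tp(y)$.

  Call a function \emph{good} for a variable or subformula if it
  agrees on $X$ with its canonical value and its values at $x',y'$
  differ by at most $r$. We show by induction that a subformula
  denotes a good function whenever its free variables do. Agreement on
  $X$ holds as in the first item. For labels and variables the bound
  is clear. Connectives preserve it, since they are non-expansive or
  $r=0$. The values of $\bigcirc_{a_j}\psi_j$ at $x',y'$ depend only
  on the values of $\psi_j$ on $X$, so the bound is our assumption.
  For a fixpoint, start the iteration with the functions that are
  canonical on $X$ and $0$ at $x',y'$. They form a post-fixpoint below
  the least fixpoint, so the iteration converges to the latter. All
  its stages are good, by the induction hypothesis and because suprema
  of good functions are good. Applying the claim from the outside in
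  shows that the canonical values of all subformulas are good.
\end{proof}

\section{Constructing Characteristic Formulas}
\label{sec:construction}

In this section $S$ is a reduced process in which all sets $\suc_a(u)$
have at most $k$ elements.

\subsection{A Finite Stock of Prices}

Given parameters $\eta,\zeta\in(0,1)$, let
\[ G=\big(\{0\}\cup\{\zeta(1+\eta)^j\mid j\ge0\}\big)\cap[0,1]. \]
Let $P_{u,a}$ be the set of all $c\colon\suc_a(u)\to[0,1]$ whose least
value is $0$ and whose consecutive values differ by elements of $G$.
We define $\chi_u$, for $u\in S$, as the component $Z_u$ of the least
solution of the equations
\begin{equation}
  \label{eq:system}
  Z_u=\lnot[\ell(u)]\ \lor\bigvee_{a\in\Act}\ \bigvee_{c\in P_{u,a}}
  \Big(\Big(\bigcirc_a\!\!\bigwedge_{v\in\suc_a(u)}\!\!(Z_v\oplus c(v))\Big)
  \ominus\E_{\delta_a(u)}[c]\Big).
\end{equation}
The size of $\chi_u$ is at most
$|S|\cdot|\Act|\cdot k!\cdot|G|^{k-1}$.

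\begin{example}[Formula for the Coin]
  In the running example the equation for $u\in\{\hd,\tl\}$ is
  \[ Z_u=\lnot[\ell(u)]\lor\bigvee_{q\in G}
    \Big(\big(\bigcirc((Z_\hd\oplus q)\land Z_\tl)\lor
    \bigcirc(Z_\hd\land(Z_\tl\oplus q))\big)\ominus\tfrac q2\Big). \]
  Consider a coin with bias $\frac12+b$ for a tiny $b>0$. If both
  variables have value $x\le1-q$ at the states with the matching
  label, the disjunct for $q$ raises this value to $x+bq$. So the
  least solution exceeds $1-\zeta$. The true distance is $1$.
\end{example}

Let $Y$ be any process and put $e(u,t)=\chi_u(t)$ for
$(u,t)\in S\times Y$. Then $e$ is the least fixpoint of the function
$F$ that is defined like $\be$, but with the maximum in
(\ref{eq:dual}) restricted to $P_{u,a}$. The truncations in
(\ref{eq:system}) have no effect, since $\min c=0$ and
$0\in P_{u,a}$. From $F\le\be$ we obtain
\begin{equation}
  \label{eq:sound}
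  e\le d \qquad\text{and}\qquad e\le\be(e).
\end{equation}
For the converse direction we define the \emph{regret} $r$ and the
\emph{loss} $w$ of a pair by
\[ r(u,t)=e(u,t)-\min_{v\in S}e(v,t) \qquad\qquad w(u,t)=
  \begin{cases}
    \eta\, r(u,t)+k\zeta & \text{if $r(u,t)>0$}\\
    0 & \text{otherwise.}
  \end{cases}
\]
With $\beta=\eta+k\zeta$ we have $w\le\beta$. The point of the next
lemma is that pairs without regret cause no rounding error at all.

\begin{lemma}
  \label{lem:round}
  Let $\ell(u)=\ell(t)$, $a\in\Act$, and let $\omega$ be a coupling of
  $\delta_a(u),\delta_a(t)$ that minimizes $\E_\omega[e]$. Then
  $e(u,t)\ge\E_\omega[e-w]$.
\end{lemma}

\begin{proof}
  Take an optimal price function $c$ for $e$ with minimum $0$ and
  values in $[0,1]$. Sort its values and round each difference of
  consecutive values down to an element of $G$. This yields
  $c'\in P_{u,a}$. A difference $x$ is replaced by a number between
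  $\max\{0,(1-\eta)x-\zeta\}$ and $x$. So $c(v')\ge c(v)$ implies
  \begin{equation}
    \label{eq:gaps}
    \max\{0,\ (1-\eta)(c(v')-c(v))-k\zeta\}\ \le\ c'(v')-c'(v)\ \le\ c(v')-c(v).
  \end{equation}
  Let $\omega(v,y)>0$, $v'\in\suc_a(u)$ and $b=e(v,y)-e(v',y)$. Then
  $b\le r(v,y)$, and $b\le c(v')-c(v)$ by (\ref{eq:slack}). We claim
  that
  \[ b-(c'(v')-c'(v))\le w(v,y). \] If $c(v')\le c(v)$, then
  (\ref{eq:gaps}) with $v,v'$ exchanged gives
  $c'(v')-c'(v)\ge c(v')-c(v)\ge b$. If $c(v')>c(v)$ and $b\le0$, the
  left-hand side is again at most $0$. In the remaining case $b>0$.
  Then $r(v,y)>0$, and the left-hand side is at most
  $b-(1-\eta)b+k\zeta\le w(v,y)$.

  The claim says that $e^{c'}(y)\ge e(v,y)+c'(v)-w(v,y)$. Averaging
  over $\omega$ gives
  \[ e(u,t)=F(e)(u,t)\ge\E_{\delta_a(t)}[e^{c'}]-\E_{\delta_a(u)}[c']
    \ge\E_\omega[e-w]. \qedhere \]
\end{proof}

This already gives a constant factor for any number of actions.

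\begin{proposition}
  \label{prop:factor}
  Let $S$ be a reduced finite process and $\lambda<D/2$. Every state
  of $S$ has a $\lambda$-characteristic formula in $\Lmu$.
\end{proposition}

\begin{proof}
  Choose first $m$ and then $\eta,\zeta$ such that
  $\theta=D_m/2-(m+1)\beta$ is positive and at least $\lambda$.
  Lemma~\ref{lem:round} gives $e\ge\be(e)-\beta$, and so
  $e\ge d_m-m\beta$ by induction. By the triangle inequality,
  $e(u,t)+e(v,t)\ge D_m-2m\beta$ for $u\neq v$. Hence $r(u,t)>0$
  implies $e(u,t)\ge D_m/2-m\beta$, and therefore
  $e-w\ge\min\{e,\theta\}$ everywhere.

  Let $g=\min\{e/\theta,1\}$. On pairs with equal labels
  Lemma~\ref{lem:round} now yields $e\ge\theta\cdot\be(g)$, and on all
  other pairs $g=1$. Thus $\be(g)\le g$ and $d\le g\le e/\theta$.
  Together with (\ref{eq:sound}) this proves the claim.
\end{proof}

\subsection{Markov Chains}

Now assume that there is only one action. Then no coupling can keep
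two copies of $S$ in different states for long without revealing a
difference of labels.

\begin{lemma}
  \label{lem:split}
  Let $(U_i,U_i')_{i\ge0}$ be a random sequence in $S\times S$,
  adapted to some filtration, with fixed initial states
  $U_0\neq U_0'$. Assume that, given the history up to time $i$, the
  law of $(U_{i+1},U'_{i+1})$ is a coupling of
  $\delta(U_i),\delta(U_i')$. Let $\sigma$ be the first time at which
  $U_i=U_i'$ or $\ell(U_i)\neq\ell(U_i')$. Then for $m,j\ge1$
  \[ \Prob\big(\sigma\le m,\ \ell(U_\sigma)\neq\ell(U'_\sigma)\big)\ge
    D_m \qquad\qquad \Prob(\sigma>jm)\le(1-D_m)^j. \]
\end{lemma}

\begin{proof}
  Before time $\sigma$ the labels agree. By the definition of $\be$,
  the sequence $d_{m-i}(U_i,U_i')$ stopped at $\min\{\sigma,m\}$ is
  therefore a submartingale. It starts at a value of at least $D_m$.
  Its final value is at most $1$, and it is $0$ unless $\sigma\le m$
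  and the labels differ at time $\sigma$. This is the first
  inequality. The second follows by applying the first conditionally
  at the times $0,m,2m,\dots$
\end{proof}

Let $\epsilon\in(0,1)$ and $\xi=\epsilon/2$. Fix $m\ge1$ with $D_m>0$,
let $j\ge1$ be least with $(1-D_m)^j\le\xi D_m/4$, and put
\begin{equation}
  \label{eq:param}
  M=jm \qquad\qquad \eta=\frac{\xi D_m}{8M} \qquad\qquad
  \zeta=\frac{\eta\,\xi D_m}{2k}.
\end{equation}
Note that $\beta\le2\eta$ and hence $M\beta\le\xi D_m/4$.

For each pair $x=(u,t)\in S\times Y$ choose a coupling $\omega_x$ of
$\delta(u),\delta(t)$ that minimizes the expectation of $e$. These
couplings define a Markov chain $(X_i)_{i\ge0}$ on $S\times Y$. We
write $\Prob_x$, $\E_x$ when it starts in $x$. If the labels in $x$
agree, then (\ref{eq:sound}) and Lemma~\ref{lem:round} give
\begin{equation}
  \label{eq:drift}
  0\ \le\ \E_x[e(X_1)]-e(x)\ \le\ \E_x[w(X_1)]\ \le\ \beta.
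\end{equation}
Let $\tau$ be the first time $i\ge0$ with $e(X_i)\ge1-\xi$, which we
regard as the time at which the coupling fails. Pairs with different
labels have $e=1$, so the labels agree before time $\tau$.

\begin{lemma}
  \label{lem:charge}
  For every $x\in S\times Y$ we have
  $w(x)\le2\eta\cdot\Prob_x(\tau\le M)$.
\end{lemma}

\begin{proof}
  Let $x=(u,t)$. We may assume $r(x)>0$. Choose $u'\neq u$ with
  $r(x)=e(u,t)-e(u',t)$. We run the chains from $(u,t)$ and $(u',t)$
  along a common path in $Y$. That is, $(U_i,Y_i,U_i')$ is the Markov
  chain that starts in $(u,t,u')$ and moves from $(v,y,v')$ to
  $(v_1,y_1,v_1')$, where $y_1\in\suc(y)$, with probability
  \[ \frac{\omega_{(v,y)}(v_1,y_1)\cdot\omega_{(v',y)}(v_1',y_1)}{\delta(y)(y_1)}. \]
  Given the joint history, each of $X_i=(U_i,Y_i)$ and
  $X_i'=(U_i',Y_i)$ moves according to the chosen couplings, and
  $(U_i,U_i')$ satisfies the assumption of Lemma~\ref{lem:split}. Let
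  $\sigma$ be as in that lemma, and let $B$ be the event that
  $\sigma\le M$ and $\ell(U_\sigma)\neq\ell(U'_\sigma)$. Then
  $\Prob(B)\ge D_m$ and $\Prob(\sigma>M)\le\xi D_m/4$.

  Let $\rho$ be the first time $i$ at which $i=M$, or $U_i=U_i'$, or
  the labels of $U_i,Y_i,U_i'$ are not all equal. Before time $\rho$
  we can apply (\ref{eq:drift}) to both pairs. Hence
  $e(u,t)\le\E[e(X_\rho)]$ and $e(u',t)\ge\E[e(X'_\rho)]-M\beta$.

  Suppose that $\tau>M$, where $\tau$ refers to $(X_i)$, and that
  $\sigma\le M$. Then $U_i,Y_i$ have equal labels for all $i\le M$, so
  $\rho=\sigma$. Outside $B$ this means $X_\rho=X'_\rho$. On $B$ we
  have $e(X'_\rho)=1$ and $e(X_\rho)<1-\xi$. Since $e$ has values in
  $[0,1]$, it follows that in all cases
  \[ e(X_\rho)-e(X'_\rho)\ \le\ 2\cdot\mathbf{1}_{\tau\le M}
    +\mathbf{1}_{\sigma>M}-\xi\cdot\mathbf{1}_B. \] Taking
  expectations, we obtain
  \[ r(x)\le2\,\Prob_x(\tau\le M)+\tfrac14\xi D_m-\xi D_m+M\beta
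    \le2\,\Prob_x(\tau\le M)-\tfrac12\xi D_m. \] By (\ref{eq:param})
  we have $w(x)=\eta\,(r(x)+\frac12\xi D_m)$, which finishes the
  proof.
\end{proof}

\begin{theorem}
  \label{thm:upper}
  Let $s$ be a state of a finite Markov chain, with branching degree
  $k$. For every $\epsilon\in(0,\frac12]$ there is a
  $(1-\epsilon)$-characteristic formula for $s$ in $\Lmu$. It consists
  of one simultaneous least fixpoint and has size
  $O((\epsilon^{-1}\log^2\epsilon^{-1})^{k-1})$, where the constant
  depends on the chain.
\end{theorem}

\begin{proof}
  Let $S$ be the reachable part of the quotient. We take $\chi_s$ with
  the parameters (\ref{eq:param}), which do not depend on $Y$.

  Let $\pi(x)=\Prob_x(\tau<\infty)$. If $e(x)\ge1-\xi$, then
  $\pi(x)=1$. Otherwise the labels in $x$ agree and
  $\pi(x)=\E_{\omega_x}[\pi]$. In both cases $\be(\pi)(x)\le\pi(x)$,
  hence $d\le\pi$.

  For every $n$, inequality (\ref{eq:drift}), Lemma~\ref{lem:charge}
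  and the Markov property give
  \begin{align*}
    \E_x[e(X_{\min\{\tau,n\}})]-e(x)
    &\le\sum_{i\ge0}\E_x[\mathbf{1}_{i<\tau}\cdot w(X_{i+1})]\\
    &\le2\eta\sum_{i\ge0}\Prob_x(i<\tau\le i+1+M)
      \ \le\ 2\eta(M+1)\,\pi(x).
  \end{align*}
  The last step holds because each finite value of $\tau$ is counted
  for at most $M+1$ indices $i$. The first expectation is at least
  $(1-\xi)\,\Prob_x(\tau\le n)$, and $2\eta(M+1)\le\xi$. For
  $n\to\infty$ we get
  \[ e(x)\ge(1-2\xi)\,\pi(x)\ge(1-\epsilon)\,d(x). \] By
  (\ref{eq:sound}), $\chi_s$ is $(1-\epsilon)$-characteristic.

  Finally, $M=O(\log\epsilon^{-1})$,
  $\eta^{-1}=O(\epsilon^{-1}\log\epsilon^{-1})$ and
  $\log\zeta^{-1}=O(\log\epsilon^{-1})$. Therefore
  $|G|\le2+\log\zeta^{-1}/\log(1+\eta)=O(\epsilon^{-1}\log^2\epsilon^{-1})$.
\end{proof}

If the transition probabilities and $\epsilon$ are rational, then all
constants in $\chi_s$ are rational and can be computed.

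The theorem also provides witnesses that do not depend on the second
state. The function $F$ is Scott-continuous, so $\chi_s$ is the
supremum of its finite unfoldings. These are formulas without
fixpoints that vanish at $s$. This one sequence of formulas contains,
for every $t$ and every $q<(1-\epsilon)\,d(s,t)$, a formula whose
values at $s$ and $t$ differ by more than $q$.

\section{Lower Bounds for Markov Chains}
\label{sec:lower}

We show that the phenomenon of Example~\ref{ex:coin} occurs at every
probabilistic choice, and that a choice between $k$ states has $k-1$
independent prices.

\subsection{Perturbing a Chain}

Let $S$ be a reduced Markov chain and let $s=s_0,s_1,\dots,s_n$ be a
path in $S$ of probability $P>0$. Assume that
$\delta(s_n)=\sum_{i=1}^k p_iu_i$ has exactly $k\ge2$ states in its
support. Put $p=\min_ip_i$ and $\theta=pD/(8k)$.

For a distribution $\nu$ on a finite extension of $S$ let
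$W(\nu)=\K(d)(\delta(s_n),\nu)$. We add new states
$t_0(\nu),\dots,t_n(\nu)$, where $t_i(\nu)$ has the label of $s_i$.
The distribution of $t_n(\nu)$ is $\nu$. For $i<n$, that of $t_i(\nu)$
arises from $\delta(s_i)$ by moving the mass of $s_{i+1}$ to
$t_{i+1}(\nu)$. Then
$d(s_i,t_i(\nu))=\delta(s_i)(s_{i+1})\cdot d(s_{i+1},t_{i+1}(\nu))$.
The obvious coupling gives one inequality, and the non-expansive
function $d(s_{i+1},-)$ gives the other. Hence
\begin{equation}
  \label{eq:path}
  d(s,t_0(\nu))=P\cdot W(\nu).
\end{equation}

Let $\dagger$ be an absorbing state whose label does not occur in $S$.
For $x\in[0,\theta]$ let $y_i(x)$ be a new state with the label of
$u_i$ and distribution $(1-x)\cdot\delta(u_i)+x\cdot\dagger$. As
$\dagger$ has distance $1$ from all states of $S$, we have
$d(u_i,y_i(x))=x$. For $j\neq i$ put
\[ h_{ij}(x)=d(u_j,y_i(x))-x. \]

\begin{lemma}
  \label{lem:perturb}
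  Let $i\le k$ and $x\in[0,\theta]$.
  \begin{enumerate}
  \item\label{it:slope} If $j\neq i$ and $x<x'\le\theta$, then
    $h_{ij}(x)-h_{ij}(x')\ge\frac D2(x'-x)$.
  \item\label{it:two} Let $W(\nu)\le2k\theta$ and
    $\nu(y_i(x))\ge p_i+\theta$. Every optimal coupling $\omega$ for
    $W(\nu)$ satisfies $\omega(u_i,y_i(x))\ge\theta/k$, and
    $\omega(u_j,y_i(x))\ge\theta/k$ for some $j\neq i$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  By the triangle inequality, $d(u_j,y_i(x))\ge D-x\ge D/2$ for
  $j\neq i$.

  The first claim is clear if $u_i,u_j$ have different labels.
  Otherwise note that
  $\delta(y_i(x'))=(1-b)\cdot\delta(y_i(x))+b\cdot\dagger$ for
  $b=(x'-x)/(1-x)$. Mixing couplings gives
  $d(u_j,y_i(x'))\le(1-b)\,d(u_j,y_i(x))+b$. As $x\le D/4$, we get
  \[ d(u_j,y_i(x'))-d(u_j,y_i(x))\le(x'-x)\,\frac{1-D+x}{1-x}
    \le(x'-x)\Big(1-\frac D2\Big), \] which proves the claim.

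  For the second claim consider the mass of $y_i(x)$ that $\omega$
  pairs with states other than $u_i$. It is at least $\theta$, because
  $u_i$ has mass $p_i$. It is at most $W(\nu)/(D/2)\le p/2$, so
  $\omega(u_i,y_i(x))\ge p/2\ge\theta/k$.
\end{proof}

\subsection{Size and Exactness}

\begin{theorem}
  \label{thm:lower}
  Let $s$ be a state of a finite Markov chain, with branching degree
  $k\ge2$. There is a constant $C>0$ such that, for all sufficiently
  small $\epsilon>0$, every formula of $\Lmu$ with error at most
  $\epsilon$ for $s$ has size at least $C\epsilon^{-(k-1)}$.
\end{theorem}

\begin{proof}
  Pass to the quotient and use the notation above. Let $\phi$ have
  error at most $\epsilon$ and modal subformulas
  $\bigcirc\psi_1,\dots,\bigcirc\psi_N$. For $x\in[0,\theta]^{k-1}$
  let
  \[ \nu_x=\sum_{i<k}(p_i+\theta)\,y_i(x_i)+(p_k-(k-1)\theta)\,u_k. \]
  Pairing $u_i$ with $y_i(x_i)$ for $i<k$ and $u_k$ with all the rest
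  shows that $W(\nu_x)\le k\theta$. So
  Lemma~\ref{lem:perturb}(\ref{it:two}) applies to each $i<k$. In
  particular $W(\nu_x)\ge\theta D/(2k)$, and we assume that
  $2\epsilon/P$ is smaller than this number.

  Write $t_i=t_i(\nu_x)$. By (\ref{eq:path}) we have
  $\phi(t_0)-\phi(s)\ge P\cdot W(\nu_x)-2\epsilon$. For $i<n$,
  Lemma~\ref{lem:types}(\ref{it:local}) gives
  \[ \|\tp(s_i)-\tp(t_i)\|\le\delta(s_i)(s_{i+1})\cdot
    \|\tp(s_{i+1})-\tp(t_{i+1})\|. \] Hence
  $\|\tp(s_n)-\tp(t_n)\|\ge W(\nu_x)-2\epsilon/P>0$. By the same lemma
  one of the $2N$ functions $\psi_j$, $1-\psi_j$, say $f$, satisfies
  $\E_{\nu_x}[f]-\E_{\delta(s_n)}[f]\ge W(\nu_x)-2\epsilon/P$. For an
  optimal coupling $\omega$ this reads
  \[ \sum_{u,y}\omega(u,y)\cdot\big(d(u,y)-f(y)+f(u)\big)\le2\epsilon/P. \]
  All brackets are non-negative by
  Lemma~\ref{lem:types}(\ref{it:sound}). Those with weight at least
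  $\theta/k$ are thus at most $\epsilon'=2k\epsilon/(P\theta)$.
  Subtracting the two brackets provided by
  Lemma~\ref{lem:perturb}(\ref{it:two}), we find for each $i<k$ some
  $j\neq i$ with
  \[ |h_{ij}(x_i)-(f(u_i)-f(u_j))|\le\epsilon'. \] The values of $f$
  on $S$ do not depend on $x$. By
  Lemma~\ref{lem:perturb}(\ref{it:slope}), $x_i$ therefore lies in an
  interval of length $4\epsilon'/D$ that is determined by $f$, $i$ and
  $j$. So $[0,\theta]^{k-1}$ is covered by $2N(k-1)^{k-1}$ cubes of
  side length $4\epsilon'/D$. Comparing volumes gives the claim.
\end{proof}

The bound above uses that the connectives of $\Lmu$ are non-expansive.
Exact formulas are ruled out without this assumption, by a dimension
argument of the kind used in information-based complexity \cite{tww}.

\begin{theorem}
  \label{thm:exact}
  Let $s$ be a state of a finite Markov chain, with branching degree
  $k$. If $k=1$, then $s$ has a characteristic formula in $\Lmu$. If
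  $k\ge2$, then no formula of $\Lext$ agrees with $d(s,-)$ on all
  finite Markov chains.
\end{theorem}

\begin{proof}
  If $k=1$, then the price function $0$ is always optimal. So $F=\be$
  in Section~\ref{sec:construction}, and $\chi_s$ is characteristic.

  Let $k\ge2$ and let $\phi\in\Lext$ have the modal subformulas
  $\bigcirc\psi_1,\dots,\bigcirc\psi_N$. Put $m=N+3$, choose
  $x_1<\dots<x_m$ in $[0,\theta]$ and write $z_i=y_1(x_i)$. There is a
  non-zero $\kappa\in\mathbb{R}^m$ that solves the $N+2$ equations
  \[ \sum_i\kappa_i=0 \qquad \sum_i\kappa_ix_i=0 \qquad
    \sum_i\kappa_i\psi_j(z_i)=0\quad(j\le N). \] Let $q+1$ be the
  largest index with $\kappa_{q+1}\neq0$. The first equation ensures
  $q\ge1$. The distribution
  \[ \nu=\delta(s_n)-p_1u_1-2\theta u_k+(p_1+\theta)z_q
    +\frac\theta m\sum_iz_i \] satisfies
  $W(\nu)\le3\theta\le2k\theta$. Let $c$ be an optimal price function
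  for $W(\nu)$. Then
  \[ d^c(z_i)=x_i+c(u_1)+\min\{0,H(x_i)\} \quad\text{where}\quad
    H(x)=\min_{j\neq1}\big(h_{1j}(x)+c(u_j)-c(u_1)\big). \] By
  Lemma~\ref{lem:perturb}(\ref{it:slope}) the function $H$ is strictly
  decreasing. By Lemma~\ref{lem:perturb}(\ref{it:two}) and
  (\ref{eq:slack}) we have $H(x_q)=0$. Consequently
  \[ \sum_i\kappa_i\,d^c(z_i)=\kappa_{q+1}H(x_{q+1})\neq0. \] Multiply
  $\kappa$ by a scalar so that this sum is positive and
  $|\kappa_i|\le\theta/m$ for all $i$. Then
  $\nu'=\nu+\sum_i\kappa_iz_i$ is a distribution, and
  $W(\nu')>W(\nu)$ by (\ref{eq:dual}). By (\ref{eq:path}), the states
  $t_0(\nu)$ and $t_0(\nu')$ have different distances from $s$.

  On the other hand, each $\psi_j$ has the same expectation under
  $\nu$ and $\nu'$. Lemma~\ref{lem:types}(\ref{it:local}) gives
  $\tp(t_i(\nu))=\tp(t_i(\nu'))$ for $i=n,n-1,\dots,0$. Thus $\phi$
  takes the same value at $t_0(\nu)$ and $t_0(\nu')$.
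\end{proof}

\section{Processes with Two Actions}
\label{sec:two}

Let $\Act=\{a,b\}$. We use two absorbing states $\top,\bot$ and, for
each level $j\ge1$, two kinds of states:
\begin{itemize}
\item The \emph{fork} $\langle x,y\rangle_j$ moves to $x$ under $a$
  and to $y$ under $b$.
\item The \emph{chance state} $[\nu;x]_j$ moves according to the
  distribution $\nu$ under $a$ and to $x$ under $b$.
\end{itemize}
The label of such a state consists of its kind and its level, while
$\top$ and $\bot$ have labels of their own. We omit the level when it
is clear from the context. Every state below reaches only finitely
many states.

\subsection{Trees That Formulas Cannot Evaluate}

Fix a closed formula $\phi\in\Lext$ with modal subformulas
$\bigcirc_{a_1}\psi_1,\dots,\bigcirc_{a_N}\psi_N$, a level $j$ and two
states $o,g$. The \emph{trees over $(o,g)$} and their \emph{values}
$V$ are defined inductively.
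\begin{itemize}
\item The looping state $\low=[\langle\low,\low\rangle;o]$ is a tree
  with $V(\low)=0$.
\item The state $\high=[\langle\low,\low\rangle;g]$ is a tree with
  $V(\high)=1$.
\item If $A_i,B_i$ are finitely many trees and $\nu$ is a distribution
  on the indices, then $A=[\sum_i\nu_i\langle A_i,B_i\rangle;o]$ is a
  new tree. Its value is
  \[ V(A)=\min\Big\{\sum_i\big(\pi_iV(A_i)+(\nu_i-\pi_i)V(B_i)\big)
    \ \Big|\ 0\le\pi_i\le\nu_i,\ \sum_i\pi_i=\tfrac12\Big\}. \]
\end{itemize}
In words, half of the mass has to turn left and half has to turn
right. In one step a formula misjudges this minimum only slightly. The
next lemma shows that over many steps it loses all information about
the value.

\begin{lemma}
  \label{lem:trees}
  For every $\gamma\in(0,1)$ there are trees $A,B$ over $(o,g)$ with
  $\tp(A)=\tp(B)$, $V(A)\le\gamma$ and $V(B)\ge1-\gamma$.
\end{lemma}

\begin{proof}
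  By Lemma~\ref{lem:types}(\ref{it:local}), the type of a fork is
  determined by the types of its two successors. The type of a tree
  $[\nu;o]$ is determined by $\E_\nu[\psi_1],\dots,\E_\nu[\psi_N]$.
  Let
  \[ R=\{(V(A),V(B))\mid A,B\text{ trees with }\tp(A)=\tp(B)\}. \] The
  tree $[q\langle A_1,A_1\rangle+(1-q)\langle A_2,A_2\rangle;o]$ has
  value $qV(A_1)+(1-q)V(A_2)$, and its type depends only on $q$ and
  the types of $A_1,A_2$. Hence $R$ is convex. It contains $(0,0)$ and
  $(1,1)$, so $\Phi(x)=\sup\{y\mid(x,y)\in R\}$ is a concave function
  on $[0,1]$ with $x\le\Phi(x)\le1$. It suffices to show that
  $\Phi(\gamma)=1$.

  Assume that $\Phi(\gamma)<1$. Since $\Phi(1)=1$ and a concave
  function is differentiable almost everywhere, there is a point
  $x\in(0,\gamma)$ at which $\Phi$ has a derivative $\lambda>0$. Let
  $m=N+2$ and let $h>0$ be small. For $i=0,\dots,m$ choose trees
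  $A_i,B_i$ of equal type with $V(A_i)=x+ih$ and
  $V(B_i)\ge\Phi(x+ih)-h^2$. Then
  \[ V(B_i)=\Phi(x)+\lambda ih+o(h)\qquad(h\to0). \] Here and below
  the error terms are uniform in all choices made. For a distribution
  $\nu$ on $\{1,\dots,m\}$ let
  \[ A_\nu=\Big[\sum_i\nu_i\langle A_i,A_0\rangle;o\Big] \qquad\qquad
    B_\nu=\Big[\sum_i\nu_i\langle B_i,B_0\rangle;o\Big]. \] Let
  $L(\nu)\in[0,m]$ be the minimum of $\sum_i i\,\pi_i$ subject to
  $0\le\pi_i\le\nu_i$ and $\sum_i\pi_i=\frac12$. As $\lambda>0$,
  \begin{equation}
    \label{eq:values}
    V(A_\nu)=x+hL(\nu) \qquad\qquad
    V(B_\nu)=\Phi(x)+\lambda hL(\nu)+o(h).
  \end{equation}
  The minimum $L(\nu)$ is attained by filling up the smallest indices
  first. If $\nu_q>\frac12$ for some $q$, this gives
  $L(\nu)=\sum_i\nu_i\min\{i,q\}-q/2$.

  Choose $\kappa\in\mathbb{R}^m$ with $\max_i|\kappa_i|=1/(4m)$ that
  solves the $N+1$ equations
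  \[ \sum_i\kappa_i=0 \qquad\qquad
    \sum_i\kappa_i\,\psi_n(\langle A_i,A_0\rangle)=0\quad(n\le N). \]
  Put $Q(q)=\sum_i\kappa_i\min\{i,q\}$. Then $Q(0)=0$, $Q(m+1)=Q(m)$
  and $\kappa_q=2Q(q)-Q(q-1)-Q(q+1)$ for $1\le q\le m$. So
  $|Q(q)|\ge1/(16m)$ for some $q\in\{1,\dots,m\}$. After changing the
  sign of $\kappa$ if necessary, $Q(q)\ge1/(16m)$.

  Let $\nu$ put mass $1/(4m)$ on every index and an additional mass
  $\frac34$ on $q$, and let $\nu'=\nu+\kappa$. Both are distributions
  with mass at least $\frac34$ on $q$. Hence
  $L(\nu')-L(\nu)=Q(q)\ge1/(16m)$. The forks $\langle A_i,A_0\rangle$
  and $\langle B_i,B_0\rangle$ have equal types, so
  $\tp(A_\nu)=\tp(B_{\nu'})$ by the choice of $\kappa$. Therefore
  $V(B_{\nu'})\le\Phi(V(A_\nu))$, and (\ref{eq:values}) yields
  \[ \Phi(x)+\lambda hL(\nu')\le\Phi(x)+\lambda hL(\nu)+o(h). \] Thus
  $\lambda h/(16m)\le o(h)$, which is false for small $h$.
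\end{proof}

\subsection{A Specification That Evaluates Trees}

Let $n\ge1$ and $\alpha=1/(2n+1)$. For $v\in[0,1]$ let $s_0(v)$ move
to $v\cdot\top+(1-v)\cdot\bot$ under both actions. All these states
share one new label. For $j\ge1$ and $v\in[0,1-2j\alpha]$ we define
two chance states $s=s_j(v)$ and $z=z_j(v)$ of level $j$ by
\[ s=\big[\tfrac12\langle s,z\rangle+\tfrac12\langle z,s\rangle;\,
  s_{j-1}(v)\big] \qquad\qquad z=\big[\langle z,z\rangle;\,
  s_{j-1}(v+2\alpha)\big]. \] We will use trees that are all close to
$z$. Then the distance of a fork from $\langle s,z\rangle$ is governed
by its left subtree, and its distance from $\langle z,s\rangle$ by its
right subtree. In this way the distance from $s$ follows the recursion
for $V$. We first note that
\begin{equation}
  \label{eq:shift}
  d(s_j(v),s_j(v'))=|v-v'|.
\end{equation}
The lower bound follows by induction, using the action $b$. For the
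upper bound take the function that is $0$ on $(\top,\top)$ and
$(\bot,\bot)$, $|v-v'|$ on all other pairs of corresponding states of
the two processes, and $1$ elsewhere. It is a pre-fixpoint of $\be$.

\begin{theorem}
  \label{thm:two}
  Let $n\ge1$ and $\alpha=1/(2n+1)$. The state $s^*=s_n(0)$ belongs to
  a reduced process with two actions, $O(n^2)$ states and $D=2\alpha$.
  For every closed $\phi\in\Lext$ and every $\gamma>0$ there are
  states $t,t'$ of finite processes such that
  \[ \phi(t)=\phi(t') \qquad\quad d(s^*,t)\le\alpha+\gamma \qquad\quad
    d(s^*,t')\ge1-\gamma. \] Consequently:
  \begin{enumerate}
  \item No formula of $\Lext$ has error at most $\epsilon$ for $s^*$
    if $\epsilon<n/(2n+1)$.
  \item The state $s^*$ has a $\lambda$-characteristic formula in
    $\Lmu$ if $\lambda<\alpha$, and none in $\Lext$ if
    $\lambda>\alpha$.
  \end{enumerate}
\end{theorem}

\begin{proof}
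  In the states reachable from $s^*$ all parameters $v$ are multiples
  of $2\alpha$, so there are $O(n^2)$ such states. We check that two
  distinct ones with the same label have distance at least $2\alpha$.
  By (\ref{eq:shift}) and the action $b$, this holds on level $0$ and
  for all pairs of chance states except $s_j(v+2\alpha)$ and $z_j(v)$.
  For this pair use the action $a$. Each successor of the first state
  is a fork with a component $z_j(v+2\alpha)$, and so has distance at
  least $2\alpha$ from $\langle z_j(v),z_j(v)\rangle$. Finally,
  distinct forks differ in a component. As
  $d(s_0(0),s_0(2\alpha))=2\alpha$, we have $D=2\alpha$.

  Fix $\phi$. We show by induction on $j\le n$ that for every
  $\gamma\in(0,1)$ there are states $g,g'$ of finite processes with
  \begin{equation}
    \label{eq:claim}
    \tp(g)=\tp(g') \qquad d\big(s_j(2(n-j)\alpha),g\big)\le\alpha+\gamma
    \qquad d(s_j(0),g')\ge1-\gamma.
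  \end{equation}
  The case $j=n$ is the main assertion. For $j=0$ take $g=g'=s_0(1)$.

  Let $j\ge1$ and $v=2(n-j)\alpha$, and let $g,g'$ satisfy
  (\ref{eq:claim}) for $j-1$. Put $s=s_j(v)$, $z=z_j(v)$ and
  $o=s_{j-1}(v+\alpha)$. By (\ref{eq:shift}), $o$ has distance
  $\alpha$ from the $b$-successors of both $s$ and $z$. The state $g$
  has distance at most $\alpha+\gamma$ from the $b$-successor of $z$.
  For a tree $A$ of level $j$ over $(o,g)$, let $A'$ be the tree over
  $(o,g')$ that is built in the same way. We claim that
  $\tp(A)=\tp(A')$ and
  \begin{equation}
    \label{eq:treebounds}
    d(z,A)\le\alpha+\gamma \qquad d(s,A)\le\alpha+\gamma+V(A) \qquad
    d(s_j(0),A')\ge(1-\gamma)V(A).
  \end{equation}
  Equality of types follows by induction on $A$ from
  Lemma~\ref{lem:types}(\ref{it:local}), since $\low$ does not depend
  on $g$. We also prove (\ref{eq:treebounds}) by induction on $A$.
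  \begin{itemize}
  \item Let $A=\low$. Replace $d$ by $\min\{d,\alpha\}$ on $(s,\low)$,
    on $(z,\low)$, and on the pairs consisting of one of
    $\langle s,z\rangle,\langle z,s\rangle,\langle z,z\rangle$ and
    $\langle\low,\low\rangle$. The result is a pre-fixpoint of $\be$,
    so $d\le\alpha$ on these pairs. The third inequality is trivial.
  \item Let $A=\high$. For the first inequality, the action $a$
    contributes at most $\alpha$ by the previous case and the action
    $b$ at most $\alpha+\gamma$. The second is trivial. The third
    follows from $d(s_{j-1}(0),g')\ge1-\gamma$, using the action $b$.
  \item Let $A=[\sum_i\nu_i\langle A_i,B_i\rangle;o]$. In the first
    two inequalities the action $b$ contributes $\alpha$. The distance
    of two forks is the maximum of the distances of their components.
    So the distances of $\langle A_i,B_i\rangle$ from
    $\langle z,z\rangle$, $\langle s,z\rangle$ and
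    $\langle z,s\rangle$ are at most $\alpha+\gamma$,
    $\alpha+\gamma+V(A_i)$ and $\alpha+\gamma+V(B_i)$. The distances
    of $\langle A_i',B_i'\rangle$ from the two $a$-successors of
    $s_j(0)$ are at least $(1-\gamma)V(A_i)$ and $(1-\gamma)V(B_i)$.
    The vectors $\pi$ in the definition of $V(A)$ are precisely the
    couplings of $\nu$ with a fair choice between two forks. This
    gives all three inequalities.
  \end{itemize}
  Now take $A,B$ from Lemma~\ref{lem:trees}. Then $\tp(A)=\tp(B')$,
  $d(s,A)\le\alpha+2\gamma$ and $d(s_j(0),B')\ge(1-\gamma)^2$. Since
  $\gamma$ was arbitrary, (\ref{eq:claim}) holds for $j$.

  If $\phi$ has error at most $\epsilon$, then
  $1-\alpha-2\gamma\le2\epsilon$ for all $\gamma>0$, and so
  $\epsilon\ge(1-\alpha)/2=n/(2n+1)$. If $\phi$ is
  $\lambda$-characteristic, then $\lambda(1-\gamma)\le\alpha+\gamma$
  for all $\gamma\in(0,1)$, and so $\lambda\le\alpha$. Existence for
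  $\lambda<\alpha=D/2$ is Proposition~\ref{prop:factor}.
\end{proof}

\begin{example}
  For $n=1$ the specification has nine states. Its bisimilarity class
  is the zero set of a formula, but no formula gives the distance to
  it with an error below $1/3$.
\end{example}

\section{Conclusion}

We have determined how far the classical theory of characteristic
formulas carries over to the undiscounted Kantorovich metric and
logics with expectation modalities. For finite Markov chains it
carries over up to an arbitrarily small relative error
(Theorem~\ref{thm:upper}). This error cannot be avoided in the
presence of a probabilistic choice (Theorem~\ref{thm:exact}), and its
cost in $\Lmu$ is governed by the branching degree
(Theorem~\ref{thm:lower}). With two actions there is no positive
factor, and no additive error below $1/2$, that can be achieved for
all finite specifications (Theorem~\ref{thm:two}).

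The constructions in \cite{rb,tbbkr,km} produce a formula for a given
pair of states, as does the construction for threshold-based distances
in \cite{fswkn}. The shape of the equations (\ref{eq:system}), where a
price function is assembled from shifted subformulas and placed under
a modality, goes back to the expressiveness proofs and witness
constructions in \cite{dgjp,bw,amrs,rb}. Bounding $d$ by the failure
probability of a coupled chain is taken from \cite{cbw}. What we add
in Section~\ref{sec:construction} is the rounding of price differences
and the charging argument, which make the error independent of the
second system.

Two-valued characteristic formulas for probabilistic bisimilarity and
similarity are given in \cite{dvg,sz}, in logics with operators on
distributions. Castiglioni, Gebler and Tini \cite{cgt} associate
two-valued formulas with processes and recover the metric as a
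distance between two such formulas, rather than as the value of one.
Our negative results depend on the modalities being expectations. If
the transport problem for each distribution of the specification is
admitted as a polyadic modality, in the style of the Moss modalities
of \cite{ws}, then the fixpoint equation for $d(s,-)$ is itself a
formula. They do apply to richer system types, such as probabilistic
automata, whenever the metric and the modalities restrict to ours on
systems with one transition per state and action.

Several questions remain. There is a polylogarithmic gap between
Theorems~\ref{thm:upper} and~\ref{thm:lower}, and we do not know the
optimal size in $\Lext$. The constant in Theorem~\ref{thm:upper}
depends on $1/D_m$, which can be exponential in the number of states,
and it would be useful to know whether this is necessary. Finally,
Theorem~\ref{thm:two} concerns one family of specifications. It
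remains to characterize the finite processes with several actions
whose distance function can be approximated arbitrarily well.

\begin{thebibliography}{99}

\bibitem{ails} L.~Aceto, A.~Ing\'olfsd\'ottir, P.~B. Levy, and
  J.~Sack. Characteristic formulae for fixed-point semantics: a
  general framework. \emph{Math. Struct. Comput. Sci.}, 22(2), 2012.

\bibitem{amrs} L.~de Alfaro, R.~Majumdar, V.~Raman, and M.~Stoelinga.
  Game refinement relations and metrics. \emph{Log. Methods Comput.
    Sci.}, 4(3), 2008.

\bibitem{breugel} F.~van Breugel. On behavioural pseudometrics and
  closure ordinals. \emph{Inf. Process. Lett.}, 112(19), 2012.

\bibitem{bw} F.~van Breugel and J.~Worrell. A behavioural pseudometric
  for probabilistic transition systems. \emph{Theor. Comput. Sci.},
  331(1), 2005.

\bibitem{cgt} V.~Castiglioni, D.~Gebler, and S.~Tini. Logical
  characterization of bisimulation metrics. In \emph{Proc. of QAPL},
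  2016. arXiv:1610.08169.

\bibitem{cbw} D.~Chen, F.~van Breugel, and J.~Worrell. On the
  complexity of computing probabilistic bisimilarity. In \emph{Proc.
    of FoSSaCS}, 2012.

\bibitem{dvg} Y.~Deng and R.~van Glabbeek. Characterising
  probabilistic processes logically. In \emph{Proc. of LPAR}, 2010.
  arXiv:1007.5188.

\bibitem{dgjp} J.~Desharnais, V.~Gupta, R.~Jagadeesan, and
  P.~Panangaden. Metrics for labelled Markov processes. \emph{Theor.
    Comput. Sci.}, 318(3), 2004.

\bibitem{fswkn} J.~Forster, L.~Schr\"oder, P.~Wild, B.~K\"onig, and
  P.~Nora. Computing distinguishing formulae for threshold-based
  behavioural distances, 2026. arXiv:2602.12084.

\bibitem{gs} S.~Graf and J.~Sifakis. A modal characterization of
  observational congruence on finite terms of CCS. \emph{Inf.
    Control}, 68, 1986.

\bibitem{hm} M.~Hennessy and R.~Milner. Algebraic laws for
  nondeterminism and concurrency. \emph{J. ACM}, 32(1), 1985.

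\bibitem{km} B.~K\"onig and K.~Messing. Witnesses for fixpoint games
  on lattices. In \emph{Proc. of ICALP}, 2026. arXiv:2603.11908.

\bibitem{ls} K.~G. Larsen and A.~Skou. Bisimulation through
  probabilistic testing. \emph{Inf. Comput.}, 94(1), 1991.

\bibitem{ms} M.~Mio and A.~Simpson. \L{}ukasiewicz $\mu$-calculus.
  \emph{Fundam. Informaticae}, 150, 2017.

\bibitem{rb} A.~Rady and F.~van Breugel. Explainability of
  probabilistic bisimilarity distances for labelled Markov chains. In
  \emph{Proc. of FoSSaCS}, 2023.

\bibitem{sz} J.~Sack and L.~Zhang. A general framework for
  probabilistic characterizing formulae. In \emph{Proc. of VMCAI},
  2012.

\bibitem{steffen} B.~Steffen. Characteristic formulae. In \emph{Proc.
    of ICALP}, 1989.

\bibitem{si} B.~Steffen and A.~Ing\'olfsd\'ottir. Characteristic
  formulae for processes with divergence. \emph{Inf. Comput.}, 110(1),
  1994.

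\bibitem{tww} J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski.
  \emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem{tbbkr} R.~Turkenburg, H.~Beohar, F.~van Breugel, C.~Kupke,
  and J.~Rot. Constructing witnesses for lower bounds on behavioural
  distances. In \emph{Proc. of CSL}, 2026. arXiv:2504.08639.

\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}.
  Springer, 2009.

\bibitem{ws} P.~Wild and L.~Schr\"oder. Characteristic logics for
  behavioural hemimetrics via fuzzy lax extensions. \emph{Log. Methods
    Comput. Sci.}, 18(2), 2022.

\bibitem{wspk} P.~Wild, L.~Schr\"oder, D.~Pattinson, and B.~K\"onig. A
  van Benthem theorem for quantitative probabilistic modal logic,
  2018. arXiv:1810.04722.

\end{thebibliography}

\end{document}
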